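# The Exact High-Dimensional Complexity of Block-wise Methods for Separable Convex Programs with Gaussian Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Block-wise versions of the alternating direction method of multipliers (ADMM) visit groups of variables in turn and treat the blocks of a group in parallel. Their worst-case theory calls for proximal terms or damping, and it does not say how to choose the groups. We study both issues for a Gaussian $n\times N$ constraint matrix, with $N/n$ bounded and bounded below by a constant greater than one. The objective is convex with growth between linear and quadratic, and both it and the right-hand side are independent of the matrix.

For any prescribed schedule of groups and any fixed number $s$ of stages, we determine as $n\to\infty$ the least normalized squared distance to the solution attainable with group-wise matrix–vector products. It is the term $e_s$ of a scalar recursion. The lower bound allows unlimited computation and $o(n)$ simultaneous products per stage. A block-wise ADMM with a weighted multiplier update, a specified penalty and a random start has error $2e_s$, and the average of $M$ runs has error $(1+1/M)e_s$. For blocks of dimension $o(n)$ it needs no proximal terms and no damping, whatever the group sizes; larger blocks are linearized.

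When $e_s$ decays linearly, the best cyclic grouping balances an explicit weight, and $r$ groups improve the exponent per sweep by a factor of at most $2r/(r+1)$ over one group. For basis pursuit with equal groups, the optimal distance after $k$ sweeps is asymptotic to an explicit constant times $1/k$.

**Keywords:** convex optimization, alternating direction method of multipliers, grouping, average-case complexity, approximate message passing.

**AMS classification (2020):** 90C25, 90C60, 65K05, 60B20

## 1 Introduction

This paper concerns the separable convex program

$$\min\ f(x)=\sum_{i=1}^m f_i(x_i)\qquad\text{s.t.}\qquad Ax=\sum_{i=1}^m A_ix_i=c, \tag{1.1}$$

where $x_i\in\mathbb R^{m_i}$, $A_i\in\mathbb R^{n\times m_i}$ and $N=\sum_i m_i$. Its augmented Lagrangian is

$$L_\beta(x,\lambda)=f(x)-\langle\lambda,Ax-c\rangle+\frac\beta2\|Ax-c\|^2 . \tag{1.2}$$

Splitting methods minimize (1.2) over one block at a time. The Gauss–Seidel version can diverge for three blocks [8], even when the last constraint matrix is the identity [25]. The Jacobi version can diverge for two blocks [12].

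He and Yuan [13] therefore arrange the blocks in two groups. The groups are visited in turn, and the blocks of the current group are updated in parallel by

$$x_i^+=\arg\min_{z}\Big\{L_\beta(x_1,\dots,x_{i-1},z,x_{i+1},\dots,x_m,\lambda)+\frac{\tau_i\beta}{2}\|A_i(z-x_i)\|^2\Big\}. \tag{1.3}$$

The proximal weight $\tau_i$ grows with the size of the group.

Shen [21] calls a subproblem *intact* when $\tau_i=0$. The partial PPA block-wise ADMM of that paper leaves the second group intact. This group may have $q\le3$ blocks, and all variables are damped by an extension step of size $\alpha<2-\sqrt q$. The motivation is that intact subproblems should converge faster. In the experiments of [21] with Gaussian data, speed depends strongly on the grouping, on the aspect ratio and on a penalty tuned by hand. Rules for selecting groups are proposed in [14, 23], and random regrouping is studied in [16]. Simulations in [22] indicate that Gaussian data behave much better than the worst case.

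Three questions arise. How fast can a method with a given grouping be? Can that speed be reached with intact subproblems? Which grouping is best? We answer them for Gaussian constraints and for convex objectives satisfying the growth condition in Assumption 2.1. Neither smoothness nor strong convexity is required.

- **The optimal error.** After $s$ stages, every method using group-wise matrix–vector products has squared distance at least $n(e_s-o(1))$ to the solution set. The number $e_s$ is given by the recursion (2.6).
- **A matching ADMM.** Algorithm 1 has squared distance $n(2e_s+o(1))$, and averaging runs brings the factor $2$ arbitrarily close to $1$. All its subproblems can be intact when $\max_i m_i=o(n)$.
- **The best grouping.** For cyclic schedules, the linear rate of $e_s$ solves one polynomial equation and is best for balanced groups. For identical blocks, no prescribed regrouping with the same group size improves on a fixed cycle.

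These statements hold in probability, for a fixed number of stages and $n\to\infty$. We make no claim about infinitely many iterations at fixed $n$. The lower bound does not cover exact subproblem solves for blocks of size proportional to $n$, such as those in the four-block experiments of [21].

The algorithm and its analysis build on approximate message passing (AMP). With one group, the linearized form of Algorithm 1 is the AMP iteration of [9]; connections between AMP and ADMM appear in [19]. Sequential and partial updates are studied in [5, 15, 20]. We use the Gaussian conditioning method of [3], the approximation of convex minimizers by AMP from [1], and the stationary start of [10]. Nonseparable nonlinearities are treated in [2], and variational constructions of the scalar parameters appear in [6].

The closest lower bounds known to us are those of [7, 17]. They concern the estimation of a planted signal by first-order methods with Lipschitz updates. For optimization, average-case optimal methods are known for quadratics [18], and matrix–vector lower bounds are known for linear regression [4]. Our contribution is the exact optimal distance to the *minimizer* of a nonquadratic program, for arbitrary measurable methods and every prescribed schedule, together with the factor-two identity for Algorithm 1.

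Section 2 introduces the model, the recursion and the probabilistic tools. Section 3 presents the algorithm and proves the main theorem. Section 4 treats the choice of grouping and two examples, and Section 5 concludes.

## 2 Preliminaries

### 2.1 The model and the class of methods

We consider a sequence of problems indexed by $n$. All data may depend on $n$, but the constant $C$ below does not.

**Assumption 2.1** *The entries of $A$ are independent $N(0,1/n)$ variables. The convex functions $f_i$ and the vector $c$ are deterministic, and*

$$\rho:=N/n\in[1+1/C,\,C],\qquad \kappa:=\|c\|/\sqrt n\in[1/C,\,C].$$

*The function $f$ has an unconstrained minimizer $x^\circ$ with $\|x^\circ\|\le C\sqrt n$, and*

$$\frac1C\sum_{j=1}^N\min(|z_j|,z_j^2)\le f(x^\circ+z)-f(x^\circ)\le C(n+\|z\|^2)\qquad\forall z\in\mathbb R^N. \tag{2.1}$$

Examples are well-conditioned quadratics, the $\ell_1$ norm, the elastic net, the Huber function and the group norm $\sum_i\sqrt{m_i}\|x_i\|$. We normalize $\min f_i=0$. The solution set $X^*$ of (1.1) is almost surely nonempty. By convexity and (2.1), every subgradient of $f$ at $x$ has norm $O(\sqrt n+\|x\|)$.

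A *schedule* is a deterministic sequence of groups $G_1,G_2,\ldots\subseteq\{1,\dots,m\}$. The groups may overlap and need not repeat. Let $\ell(i,s)$ be the last stage $t\le s$ with $i\in G_t$, and put $\ell(i,s)=0$ if there is none.

**Definition 2.1** A *block-wise method of width $L$* knows $f$, $c$ and a random seed independent of $A$. At stage $0$ it chooses $L$ vectors $v$ and receives the products $Av$. Each stage $s\ge1$ has two steps.

1. It chooses $L$ vectors $u\in\mathbb R^n$, and then receives $A_i^\top u$ for each of them and all $i\in G_s$.
2. It chooses $L$ vectors $v\in\mathbb R^N$, and then receives $Av$ for each of them.

Each choice, and the final output, is an arbitrary measurable function of the information already received.

If every group contains all blocks, this class includes the usual primal–dual and linearized augmented Lagrangian methods, with any acceleration.

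We write $o_P$ for convergence in probability as $n\to\infty$. For vectors, $z\approx z'$ means $\|z-z'\|=o_P(\sqrt n)$. The orthogonal projector onto a subspace $\mathcal V$ is $P_{\mathcal V}$.

### 2.2 A scalar recursion

For $\beta,\sigma>0$, let

$$\eta_i(z)=\arg\min_{x_i}\Big\{f_i(x_i)+\frac\beta2\|x_i-z\|^2\Big\},\qquad \eta=(\eta_1,\dots,\eta_m).$$

Let $h=(h_1,\dots,h_m)$ be standard Gaussian in $\mathbb R^N$, and set

$$b_i=\frac1n\mathbb E\operatorname{tr}\nabla\eta_i(\sigma h_i),\qquad \chi_i=\frac1n\mathbb E\|\nabla\eta_i(\sigma h_i)\|_F^2 .$$

Almost everywhere, $\nabla\eta_i$ is symmetric with eigenvalues in $[0,1]$. Hence $0\le\chi_i\le b_i$.

**Lemma 2.1** *There exist $\sigma$ and $\beta$, bounded above and away from zero in terms of $C$, such that*

$$\sigma^2=\kappa^2+\frac1n\mathbb E\|\eta(\sigma h)\|^2,\qquad \sum_i b_i=1. \tag{2.2}$$

**Proof:** For square-integrable $\mathbb R^N$-valued functions $X$ of $h$, put $|X|^2=\mathbb E\|X\|^2/n$ and

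$$J(X)=\frac1n\mathbb Ef(X),\qquad p(X)=\sqrt{\kappa^2+|X|^2},\qquad Q(X)=p(X)-\frac1n\mathbb E\langle X,h\rangle .$$

Both $J$ and $Q$ are convex and continuous. Since $Q(th)\le\kappa-t(\rho-\sqrt\rho)$ for $t>0$, some $X_1=th$ with $t=O(1)$ satisfies $Q(X_1)\le-1$ and $J(X_1)=O(1)$.

Suppose $Q(X)\le0$, and let $Y=X-x^\circ$. Truncating the coordinates of $h$ at a level $B$ gives

$$p(X)\le\frac1n\mathbb E\langle Y,h\rangle\le\frac Bn\mathbb E\|Y\|_1+\epsilon_B|Y|,$$

where $\epsilon_B\to0$ as $B\to\infty$, uniformly in $n$. Since $|Y|=O(p(X))$, a fixed $B$ makes the last term at most $p(X)/2$. Every real $z$ satisfies $|z|\le\mu+\sqrt\mu$ with $\mu=\min(|z|,z^2)$. Thus (2.1) and the Cauchy–Schwarz inequality yield

$$\kappa\le p(X)\le O\big(J(X)+\sqrt{J(X)}\big). \tag{2.3}$$

The problem $\min\{J:Q\le0\}$ therefore has bounded sublevel sets, and so has a solution $X$. By (2.3), $\sigma:=p(X)$ is bounded and $J(X)$ is bounded away from zero.

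Slater's condition gives $\Lambda\ge0$ such that $X$ minimizes $J+\Lambda Q$ and $\Lambda Q(X)=0$. Comparison with $X_1$ gives $\Lambda\le J(X_1)$. Comparison with the constant $x^\circ$ gives $J(X)\le\Lambda p(x^\circ)$. Hence $\Lambda$ is bounded above and away from zero, and $Q(X)=0$.

Put $\beta=\Lambda/\sigma$. At $X$, the functions $\Lambda Q$ and $\frac\beta2|\cdot-\sigma h|^2$ have the same gradient. Therefore $X$ minimizes $J+\frac\beta2|\cdot-\sigma h|^2$, which means $X=\eta(\sigma h)$. The first equation in (2.2) is now $\sigma=p(X)$. The second follows from $Q(X)=0$ by Gaussian integration by parts. ∎

From now on, $(\sigma,\beta)$ is any solution of (2.2) with such bounds. It does not depend on the realization of $A$.

For $0\le e\le2\sigma^2$, let $Z,Z'$ be jointly Gaussian and centered, each with covariance $\sigma^2I$, and with cross-covariance $(\sigma^2-e)I$. Define

$$D_i(e)=\frac1{2n}\mathbb E\|\eta_i(Z)-\eta_i(Z')\|^2,\qquad D=\sum_iD_i. \tag{2.4}$$

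**Lemma 2.2** *The function $D_i$ is $\chi_i$-Lipschitz. On $[0,\sigma^2]$ it is nondecreasing and concave, with $D_i(0)=0$ and $D_i'(0)=\chi_i$. On the same interval,*

$$D(e)\le e-\kappa^2e^2/\sigma^4. \tag{2.5}$$

*Consequently, the $k$-fold iterate satisfies $D^{\circ k}(\sigma^2)\le\sigma^4/(\kappa^2k)$.*

**Proof:** Let $na_{ik}$ be the squared $L^2$ norm of the degree-$k$ Hermite component of $\eta_i(\sigma h_i)$. With $u=e/\sigma^2$,

$$D_i(e)=\sum_{k\ge1}a_{ik}\big(1-(1-u)^k\big),\qquad \sum_{k\ge1}ka_{ik}=\sigma^2\chi_i .$$

This proves the claims about $D_i$.

By (2.2), $\sum_{i,k}a_{ik}\le\sigma^2-\kappa^2$ and $\sum_{i,k}ka_{ik}\le\sigma^2$. For $u\in[0,1]$ and $k\ge1$ we have $1-(1-u)^k\le u[u+k(1-u)]$. Summation gives (2.5). Hence $1/D(e)\ge1/e+\kappa^2/\sigma^4$, which proves the last claim. ∎

The recursion associated with a schedule is

$$e_{-1}=\sigma^2,\qquad e_s=\sum_{i=1}^mD_i\big(e_{\ell(i,s)-1}\big)\quad(s\ge0). \tag{2.6}$$

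By induction, $e_s$ is nonincreasing. Call a run of consecutive stages a *sweep* if it visits every block. A sweep takes the value $e$ to at most $D(e)$. After $k$ sweeps we therefore have

$$e_s\le\frac{\sigma^4}{\kappa^2(k+1)}. \tag{2.7}$$

### 2.3 Three facts about Gaussian matrices

We use Gaussian concentration for Lipschitz functions and the standard bounds on extreme singular values of Gaussian matrices; see [24].

**Lemma 2.3** *Let $H$ be a standard Gaussian matrix with $O(n)$ rows and $o(n)$ columns. Let $\theta$ range over a subset of a ball of radius $O(1)$ in dimension $o(n)$. Suppose that the real function $F(\theta,H)$ is $O(1)$-Lipschitz in $H$ for the Frobenius norm, and $O(\sqrt n+\|H\|)$-Lipschitz in $\theta$. Then*

$$\sup_\theta|F-\mathbb EF|=o_P(\sqrt n).$$

*If also $\sup_\theta\mathbb EF^2=O(n)$, then $\sup_\theta|F^2-\mathbb EF^2|=o_P(n)$.*

**Proof:** For fixed $\epsilon>0$, an $\epsilon$-net has $e^{o(n)}$ points. At each of them, a deviation of $\epsilon\sqrt n$ has probability exponentially small in $n$. Passing from the net to all $\theta$ costs $O(\epsilon\sqrt n)$, because $\|H\|=O(\sqrt n)$ both in mean and with probability tending to one. The second claim follows from the first and $\operatorname{Var}F=O(1)$. ∎

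For a set $\alpha$ of blocks, let $f_\alpha,b_\alpha,D_\alpha$ denote the sums over $i\in\alpha$. Let $x_\alpha,A_\alpha,\eta_\alpha$ denote the corresponding components. Take $H$ as in Lemma 2.3, with one row for each coordinate of $x_\alpha$. Uniformly over $\|\theta\|=\|\tilde\theta\|=\sigma$, we have

$$\begin{aligned}
\|\eta_\alpha(H\theta)\|^2&=\mathbb E\|\eta_\alpha(\sigma h_\alpha)\|^2+o_P(n),\\
\|\eta_\alpha(H\theta)-\eta_\alpha(H\tilde\theta)\|^2&=2nD_\alpha\big(\tfrac12\|\theta-\tilde\theta\|^2\big)+o_P(n),\\
\|H^\top\eta_\alpha(H\theta)-nb_\alpha\theta\|&=o_P(n),\\
f_\alpha(\eta_\alpha(H\theta))&=\mathbb Ef_\alpha(\eta_\alpha(\sigma h_\alpha))+o_P(n).
\end{aligned} \tag{2.8}$$

The first two lines are immediate from the lemma. For the third, apply it to $\|H\omega\pm\eta_\alpha(H\theta)\|$ with $\|\omega\|=1$, and use $\mathbb E\langle H\omega,\eta_\alpha(H\theta)\rangle=nb_\alpha\langle\omega,\theta\rangle$.

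For the fourth, write

$$f_\alpha(\eta_\alpha(z))=\hat f_\alpha(z)-\frac\beta2\|z-\eta_\alpha(z)\|^2,$$

where $\hat f_\alpha$ is the Moreau envelope. Since $f_\alpha\ge0$, we have $\|\nabla\hat f_\alpha\|^2\le2\beta\hat f_\alpha$. Both terms are thus squares of $O(1)$-Lipschitz functions. Both are at most $\frac\beta2\|z-x^\circ_\alpha\|^2$, so the lemma applies.

Next we describe adaptive queries. Partition the blocks into a bounded number of sets $\alpha$, and make $o(n)$ queries in succession. Query $j$ concerns a prescribed $\alpha$ and has a prescribed type: a *right* query returns $A_\alpha v_j$, and a *left* query returns $A_\alpha^\top u_j$. Its vector is a measurable function of the seed and the earlier answers.

By Gram–Schmidt, we may assume that for each $\alpha$ the nonzero $v_j$ are orthonormal, and likewise the nonzero $u_j$. A redundant query is replaced by zero.

**Lemma 2.4** *On an enlarged probability space, one can attach a standard Gaussian vector $g_j\in\mathbb R^n$ to each right query, and a standard Gaussian vector $\zeta_j$ of the dimension of $x_\alpha$ to each left query, with the following properties.*

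*(a) Let $\mathcal F_j$ be generated by the seed and by the first $j$ answers and attached vectors. The vectors attached after query $j$ are independent of each other and of $\mathcal F_j$.*

*(b) Define, with sums over the queries to $\alpha$,*

$$U_\alpha=n^{-1/2}\sum_jg_jv_j^\top,\qquad V_\alpha=n^{-1/2}\sum_j\zeta_ju_j^\top.$$

*Uniformly over $v$ and $u$ in the spans of these right and left queries,*

$$\|(A_\alpha-U_\alpha-V_\alpha^\top)v\|\le o_P(1)\|v\|,\qquad \|(A_\alpha^\top-U_\alpha^\top-V_\alpha)u\|\le o_P(1)\|u\|.$$

**Proof:** Let $P$ and $P'$ project onto the spans of the left and right queries made to $\alpha$ before query $j$. Given the past, each answer is a linear observation of a Gaussian matrix. By induction, conditionally on $\mathcal F_{j-1}$, the matrix $(I-P)A_\alpha(I-P')$ has the law of the same compression of a fresh copy of $A_\alpha$. These compressions are conditionally independent for different $\alpha$.

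For a nonzero right query, $\sqrt n(I-P)A_\alpha v_j$ is thus standard Gaussian on the range of $I-P$. Add an independent standard Gaussian on the range of $P$ to obtain $g_j$. Define $\zeta_j$ symmetrically, and attach fresh vectors to zero queries. This proves (a).

Fix $\alpha$. If $l<j$ and $u_l,v_j\ne0$, then $\sqrt n\langle u_l,A_\alpha v_j\rangle=\langle\zeta_l,v_j\rangle$, because $v_j$ is orthogonal to all earlier right queries. For nonzero $v_j$ it follows that

$$(A_\alpha-U_\alpha-V_\alpha^\top)v_j=-\frac1{\sqrt n}\sum_lE_{lj}u_l,\qquad 
E_{lj}=\begin{cases}\langle u_l,g_j\rangle,&l<j,\\ \langle\zeta_l,v_j\rangle,&l>j.\end{cases}$$

The transposed identity holds for nonzero $u_l$.

Whenever the earlier of the two query vectors is zero, replace $E_{lj}$ by a fresh standard normal variable. This changes neither identity. By (a) and orthonormality, $E$ then has independent standard normal entries. Both its dimensions are $o(n)$, so $\|E\|=o_P(\sqrt n)$. This proves (b). ∎

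Put $Ux=\sum_\alpha U_\alpha x_\alpha$. The matrix $\Gamma$ with columns $g_j$ satisfies $\|\Gamma^\top\Gamma/n-I\|=o_P(1)$ and $\|\Gamma^\top c\|=o_P(n)$. Suppose that $\|x\|=O_P(\sqrt n)$ and that each $x_\alpha$ lies in the span of the right queries to $\alpha$. Then

$$U^\top(c-Ux)\approx-x,\quad \|Ux\|^2=\|x\|^2+o_P(n),\quad \|c-Ux\|^2=\|c\|^2+\|x\|^2+o_P(n). \tag{2.9}$$

The last fact takes the place of strong convexity.

**Lemma 2.5** *Let $\bar f=\mathbb Ef(\eta(\sigma h))/n$. For every $\epsilon>0$ there is $\delta>0$ such that, with probability tending to one, the set*

$$X_\delta=\{x:\ Ax=c,\ f(x)\le n(\bar f+\delta)\}$$

*has diameter at most $\epsilon\sqrt n$.*

**Proof:** Put $a=\sqrt{\sigma^2-\kappa^2}$. Since $X_\delta$ is convex, the parallelogram identity reduces the claim to showing that $X_\delta$ contains no point with

$$\big|\,\|x\|^2/n-a^2\big|\ge\epsilon^2/8. \tag{2.10}$$

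By rotation invariance, we may replace $c$ by $\|c\|g/\|g\|$, where $g\in\mathbb R^n$ is an independent standard Gaussian vector. A feasible $x$ then gives a null vector $(x,t)$ of the standard Gaussian matrix $W=(\sqrt nA,-g)$, with $t=\kappa\sqrt n+o_P(\sqrt n)$.

Let $\mathcal T$ consist of the normalized vectors $(x,t)/\|(x,t)\|$ for which (2.10) holds, $f(x)\le n(\bar f+\delta)$ and $|t-\kappa\sqrt n|\le\delta\sqrt n$. Gordon's inequality [11] states that

$$\mathbb E\inf_{w\in\mathcal T}\|Ww\|\ge\sqrt{n-1}-\mathbb E\sup_{w\in\mathcal T}\langle\bar h,w\rangle,$$

where $\bar h$ is standard Gaussian in $\mathbb R^{N+1}$. The infimum is $1$-Lipschitz in $W$. It therefore suffices to bound the last expectation by $(1-\delta_0/2)\sqrt n+O(1)$ for some fixed $\delta_0>0$.

Let $X=\eta(\sigma h)$. Since $\beta(\sigma h-X)\in\partial f(X)$,

$$\sigma\langle h,x\rangle\le\frac{f(x)-f(X)}\beta+\|X\|\,\|x\|+\langle\sigma h-X,X\rangle. \tag{2.11}$$

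By (2.2), the last term has mean $n\kappa^2$. This term and $f(X)$ are linear combinations of squares of $O(1)$-Lipschitz functions with second moments $O(n)$. Their mean absolute deviations are thus $O(\sqrt n)$. Similarly, $\mathbb E\big|\|X\|-a\sqrt n\big|=O(1)$.

By (2.10), there is $\delta_0=\delta_0(\epsilon,C)>0$ such that, for all small $\delta$, the cosine between the planar vectors $(\|x\|,t)$ and $(a,\kappa)$ is at most $1-\delta_0$. Divide (2.11) by $\sigma\|(x,t)\|$ and use $\|(x,t)\|\ge\kappa\sqrt n/2$. This gives

$$\mathbb E\sup_{w\in\mathcal T}\langle\bar h,w\rangle\le(1-\delta_0+O(\delta))\sqrt n+O(1).$$

A sufficiently small $\delta$ completes the proof. ∎

## 3 A block-wise ADMM with intact subproblems

### 3.1 Algorithm

**Algorithm 1.**

*Initialization:* Take $\sigma,\beta,b_i$ from (2.2). Draw a standard Gaussian $\xi\in\mathbb R^N$ independently of $A$. Set $x^0=\eta(\sigma\xi)$ and $\lambda_i=0\in\mathbb R^n$ for all $i$.

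*Stage $s\ge1$:* Form $\lambda=\sum_ib_i\lambda_i$. For all $i\in G_s$ in parallel, set

$$\begin{cases}
x_i^s=\arg\min_zL_\beta(x_1^{s-1},\dots,x_{i-1}^{s-1},z,x_{i+1}^{s-1},\dots,x_m^{s-1},\lambda),\\[2pt]
\lambda_i\leftarrow\lambda-\beta(Ax^{s-1}-c).
\end{cases} \tag{3.1}$$

The other blocks and their multipliers are unchanged.

Let $\beta y^s$ be the multiplier assigned at stage $s$, and put $y^0=0$. The *linearized form* of the algorithm replaces $A_i^\top A_i$ by $I$ in the quadratic term $\frac\beta2\|A_i(z-x_i^{s-1})\|^2$ of (3.1). It reads

$$y^s=c-Ax^{s-1}+\sum_ib_iy^{\ell(i,s-1)},\qquad x_i^s=\eta_i\big(x_i^{s-1}+A_i^\top y^s\big)\quad(i\in G_s). \tag{3.2}$$

This is a block-wise method of width one.

**Remark 3.1** The algorithm differs from the earlier block-wise schemes in three ways.

- It has no proximal terms, whereas [13] uses them in both groups and [21] in the first.
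- It has no extension step, and the number and sizes of the groups are unrestricted.
- Its multiplier is a weighted average of the estimates last used by the groups. This average is the Onsager correction of AMP. With $r$ fixed groups, only $r$ multiplier vectors are stored.

The guarantees in [13, 21] hold for all data of the form considered there, while ours requires Assumption 2.1.

**Theorem 3.1** *Let Assumption 2.1 hold. Fix a number $S$ of stages, take any schedule, and define $e_S$ by (2.6).*

*(i) The output $\hat x$ after stage $S$ of any block-wise method of width $o(n)$ satisfies*

$$\frac1n\operatorname{dist}(\hat x,X^*)^2\ge e_S-o_P(1).$$

*(ii) Uniformly over $x^*\in X^*$, the iterates (3.2) satisfy*

$$\frac1n\|x^S-x^*\|^2=2e_S+o_P(1).$$

*For fixed $M$, the average of $M$ runs with independent starts has error $(1+1/M)e_S+o_P(1)$ in the same sense.*

*(iii) If $\max_im_i=o(n)$, then (ii) also holds for the intact iteration (3.1).*

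### 3.2 Convergence analysis

We extend the schedule by $K$ stages that each visit all blocks, and put $T=S+K$. The constant $K\ge S+2$ will be chosen later. Partition the blocks into at most $2^S$ sets $\alpha$ according to their membership in $G_1,\dots,G_S$. Then $\ell(\alpha,s)$ is well defined.

Consider a fixed number of runs of (3.2) with independent starts. For two of these runs, possibly equal, define

$$d(s,t)=\sum_iD_i\big(d(\ell(i,s)-1,\ \ell(i,t)-1)\big)\qquad(s,t\ge0). \tag{3.3}$$

The boundary values are $d(-1,t)=d(s,-1)=\sigma^2$, except that $d(-1,-1)=0$ when the runs coincide. All values lie in $[0,\sigma^2]$.

We apply Lemma 2.4 to the following experiment. First, an arbitrary method of width $o(n)$ is run through stage $S$, with each product split into its parts for the sets $\alpha$. Then the runs of (3.2) are performed, and $A_\alpha x_\alpha^s$ and $A_\alpha^\top y^s$ are queried for every $\alpha$ and $s\le T$. The starting vectors $\xi$ are part of the seed.

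Let $H_\alpha$ have as columns the vectors $\zeta_j$ attached to $\alpha$ and the starting vectors $\xi_\alpha$. It is a standard Gaussian matrix. For each run, let $\theta_\alpha^0$ be $\sigma$ times the coordinate vector of its starting column. For $s\ge1$, let $\theta_\alpha^s$ have entries $\langle u_j,y^s\rangle/\sqrt n$, with zeros at the starting columns. Thus

$$H_\alpha\theta^s_\alpha=V_\alpha y^s,\qquad \|\theta_\alpha^s\|=\|y^s\|/\sqrt n\qquad(s\ge1).$$

**Lemma 3.1** *For $0\le s\le T$, each run satisfies $\|\theta_\alpha^s\|=\sigma+o_P(1)$ and*

$$x_\alpha^s\approx\eta_\alpha\big(H_\alpha\theta_\alpha^{\ell(\alpha,s)}\big),\qquad y^{s+1}\approx c-Ux^s, \tag{3.4}$$

$$\|x^s\|^2=n(\sigma^2-\kappa^2)+o_P(n),\qquad f(x^s)=n\bar f+o_P(n). \tag{3.5}$$

*For two runs $x,\tilde x$ and $0\le s,t\le T$,*

$$\|x^s-\tilde x^t\|^2=2n\,d(s,t)+o_P(n). \tag{3.6}$$

**Proof:** The estimates (2.8) are uniform, so they apply to random coefficient vectors. By rescaling, they also apply when these vectors have norm $\sigma+o_P(1)$.

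We argue by induction on $s$. The norm claim and the first relation in (3.4) hold at $s=0$ by construction. Suppose that they hold up to $s$. Then (3.5) follows from (2.8), (2.2) and the subgradient bound on $f$.

The third line of (2.8) gives $V_\alpha^\top x_\alpha^s\approx b_\alpha y^{\ell(\alpha,s)}$. This includes the case $\ell(\alpha,s)=0$, because $y^0=0$. By Lemma 2.4,

$$Ax^s\approx Ux^s+\sum_\alpha b_\alpha y^{\ell(\alpha,s)}.$$

The sum cancels in (3.2), which leaves $y^{s+1}\approx c-Ux^s$.

If $s<T$, Lemma 2.4 and (2.9) now give $\|y^{s+1}\|^2=n\sigma^2+o_P(n)$ and

$$x_\alpha^s+A_\alpha^\top y^{s+1}\approx x_\alpha^s+U_\alpha^\top y^{s+1}+V_\alpha y^{s+1}\approx H_\alpha\theta_\alpha^{s+1}.$$

Since $\eta_\alpha$ is nonexpansive, the induction continues.

For $s,t\ge1$, relations (3.4) and (2.9) give

$$\tfrac12\|\theta_\alpha^s-\tilde\theta_\alpha^t\|^2=\tfrac1{2n}\|x^{s-1}-\tilde x^{t-1}\|^2+o_P(1).$$

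If one index is zero, the two coefficient vectors are orthogonal, and the left side is $\sigma^2+o_P(1)$. The only exception is when both are the starting vector of the same run. These are the boundary values of $d$. The second line of (2.8) and the Lipschitz continuity of $D_\alpha$ now prove (3.6) by induction. ∎

**Lemma 3.2** *For every $\epsilon>0$ and every sufficiently large fixed $K$, with probability tending to one,*

$$\sup_{x^*\in X^*}\|x^T-x^*\|\le\epsilon\sqrt n.$$

**Proof:** For a single run and $t\ge S+2$, we have $d(t-1,t)=D(d(t-2,t-1))$. Lemma 2.2 gives $d(T-1,T)=O(1/K)$. Because $\sum_ib_i=1$,

$$c-Ax^T=y^{T+1}-y^T\approx U(x^{T-1}-x^T).$$

With probability tending to one, this vector has norm $O(\sqrt{n/K})$, and the least singular value of $A$ is at least $(\sqrt\rho-1)/2$. On that event there is a feasible $\bar x$ with $\|\bar x-x^T\|=O(\sqrt{n/K})$. By (3.5) and the subgradient bound,

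$$f(\bar x)\le n\big(\bar f+O(K^{-1/2})+o_P(1)\big).$$

The constants in the $O(\cdot)$ terms do not depend on $K$.

Take $\delta$ from Lemma 2.5 with $\epsilon/2$ in place of $\epsilon$. For large $K$, the set $X_\delta$ contains $\bar x$, and hence all of $X^*$. Also $\|\bar x-x^T\|\le\epsilon\sqrt n/2$. The triangle inequality finishes the proof. ∎

**Proof of Theorem 3.1 (ii):** We claim that

$$d(s,t)=e_s\qquad\text{for }-1\le s\le S\text{ and }S+s+1\le t\le T.$$

For $s=-1$ this is the boundary condition. For $s\ge0$ we have $\ell(i,t)=t$, and induction reduces (3.3) to (2.6).

Thus $\|x^S-x^T\|^2=2ne_S+o_P(n)$. Lemma 3.2 with arbitrary $\epsilon$ proves the assertion for one run.

For two distinct runs, induction gives $d(s,s)=e_s$. All squared distances among the $M$ outputs and $x^*$ are therefore $2ne_S+o_P(n)$. Two different error vectors have inner product $ne_S+o_P(n)$. Expanding the squared norm of their average gives the factor $1+1/M$. ∎

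**Proof of Theorem 3.1 (iii):** The singular value bounds and a union bound over the blocks give

$$\epsilon_n:=\max_i\|A_i^\top A_i-I\|=o_P(1).$$

Let $\check x^s,\check y^s$ be the intact iterates from the same start. The optimality condition in (3.1) is

$$\check x_i^s=\eta_i\big(\check x_i^{s-1}+A_i^\top\check y^s-(A_i^\top A_i-I)(\check x_i^s-\check x_i^{s-1})\big).$$

Consequently,

$$(1-\epsilon_n)\|\check x^s-x^s\|\le\|\check x^{s-1}-x^{s-1}\|+\|A\|\,\|\check y^s-y^s\|+\epsilon_n\|x^s-\check x^{s-1}\|. \tag{3.7}$$

The multipliers of both iterations obey the first equation of (3.2), and $\|A\|=O_P(1)$. Induction gives $\check x^s\approx x^s$ for all $s\le S$. ∎

### 3.3 The lower bound

The idea is to bound the part of a late iterate $x^t$ that any method can predict. We use the experiment of Section 3.2 with one run of (3.2). Let $\mathcal G_s$ be the $\sigma$-field $\mathcal F_j$ at the end of stage $s$ of the arbitrary method.

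**Lemma 3.3** *Let $0\le s\le S$ and $S+s+1\le t\le T$. Every $\mathcal G_s$-measurable subspace $\mathcal V\subseteq\mathbb R^N$ of dimension $o(n)$ satisfies*

$$\|P_{\mathcal V}x^t\|^2\le n(\sigma^2-\kappa^2-e_s)+o_P(n). \tag{3.8}$$

**Proof:** We use strong induction on $s$. Fix $\alpha$ and put $\ell=\ell(\alpha,s)$. Split $H_\alpha=(H',H'')$, where $H''$ consists of the vectors attached after stage $s$ of the arbitrary method. Split $\theta_\alpha^t=(\theta',\theta'')$ accordingly. Rescale this vector to have norm exactly $\sigma$, which changes it by $o_P(1)$.

*Step 1: the known part of the Gaussian input.* We show that

$$\|\theta'\|^2\le\sigma^2-e_{\ell-1}+o_P(1). \tag{3.9}$$

If $\ell=0$, no left query has been made to $\alpha$. Then $\theta'=0$, and (3.9) holds. This covers all $\alpha$ when $s=0$.

Suppose $\ell\ge1$. Let $\mathcal U$ be the span of the left queries to $\alpha$ through stage $s$. The last of them were chosen at the beginning of stage $\ell$, so $\mathcal U$ is $\mathcal G_{\ell-1}$-measurable. Moreover,

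$$\|\theta'\|=\|P_{\mathcal U}y^t\|/\sqrt n+o_P(1).$$

Let $\mathcal W\subseteq\mathbb R^N$ be spanned by all right queries through stage $\ell-1$, each placed in the coordinates of its own set of blocks. Let $\Gamma''$ collect the vectors $g_j$ attached after that stage. It is independent of $\mathcal U$. Both $\dim\mathcal U$ and the number of columns of $\Gamma''$ are $o(n)$, so $\|P_{\mathcal U}\Gamma''\|=o_P(\sqrt n)$. By (3.4),

$$P_{\mathcal U}y^t\approx P_{\mathcal U}\big(c-UP_{\mathcal W}x^{t-1}\big).$$

Apply (2.9) and the induction hypothesis for $(\ell-1,t-1)$ to obtain

$$\|P_{\mathcal U}y^t\|^2\le n\kappa^2+\|P_{\mathcal W}x^{t-1}\|^2+o_P(n)\le n(\sigma^2-e_{\ell-1})+o_P(n).$$

This proves (3.9).

*Step 2: averaging out the unknown part.* For a deterministic $\vartheta=(\vartheta',\vartheta'')$ of norm $\sigma$, define

$$\mu_\alpha(\vartheta)=\mathbb E_{H''}\,\eta_\alpha(H'\vartheta'+H''\vartheta'').$$

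Condition on $\mathcal G_s$, on the event $\|H'\|=O(\sqrt n)$. The matrix $H''$ remains standard Gaussian. Apply Lemma 2.3 to $\langle v_\alpha,\eta_\alpha(H_\alpha\vartheta)\rangle$, with parameters $\vartheta$ and $v$ in the unit ball of $\mathcal V$. Uniformly in both,

$$\langle v_\alpha,\eta_\alpha(H_\alpha\vartheta)-\mu_\alpha(\vartheta)\rangle=o_P(\sqrt n). \tag{3.10}$$

Next apply Lemma 2.3 to $\|\mu_\alpha(\vartheta)\|$ as a function of $H'$. Its second moment is $\mathbb E\langle\eta_\alpha(Z),\eta_\alpha(Z')\rangle$, where $Z,Z'$ have covariance $\sigma^2I$ and cross-covariance $\|\vartheta'\|^2I$. Uniformly in $\vartheta$, we obtain

$$\|\mu_\alpha(\vartheta)\|^2=\mathbb E\|\eta_\alpha(\sigma h_\alpha)\|^2-nD_\alpha(\sigma^2-\|\vartheta'\|^2)+o_P(n). \tag{3.11}$$

By uniformity, we may substitute the random vector $\vartheta=\theta_\alpha^t$ in (3.10) and (3.11). Since $t>S$, relations (3.4) and (3.10) give

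$$\|P_{\mathcal V}x^t\|^2\le\sum_\alpha\|\mu_\alpha(\theta_\alpha^t)\|^2+o_P(n).$$

By (3.9), (3.11) and Lemma 2.2, the right side is at most

$$n(\sigma^2-\kappa^2)-n\sum_\alpha D_\alpha(e_{\ell(\alpha,s)-1})+o_P(n).$$

The sum equals $e_s$, which proves (3.8). ∎

**Proof of Theorem 3.1 (i):** Take $\mathcal V=\operatorname{span}\{\hat x\}$ in Lemma 3.3, with $s=S$ and $t=T$. By (3.5),

$$\|\hat x-x^T\|^2\ge\|x^T\|^2-\|P_{\mathcal V}x^T\|^2\ge ne_S-o_P(n).$$

Lemma 3.2 transfers this bound to all of $X^*$, at a cost of $\epsilon\sqrt n$ in distance. Since $\epsilon$ is arbitrary, the theorem follows. ∎

**Remark 3.2** Suppose $\max_im_i=o(n)$. The comparison (3.7) also applies to (1.3), with the proximal map taken at penalty $(1+\tau_i)\beta$. Thus the schemes of [13, 21], with fixed penalty and step sizes and a zero start, are within $o_P(\sqrt n)$ of methods in Definition 2.1. The lower bound holds for them as well.

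## 4 The choice of grouping

By Theorem 3.1, comparing groupings reduces to studying the deterministic recursion (2.6).

### 4.1 Optimal schedules

Define the *weight* of a group by $\chi(G)=\sum_{i\in G}\chi_i$. The total weight $\chi=\sum_i\chi_i$ lies in $(0,1]$. If $f$ is $\mu$-strongly convex, then $\nabla\eta\preceq\frac{\beta}{\beta+\mu}I$, and so $\chi\le\beta/(\beta+\mu)<1$.

**Theorem 4.1** *Let $G_1,\dots,G_r$ partition the blocks, and repeat these groups cyclically. If $\chi<1$, then*

$$\lim_{k\to\infty}e_{kr}^{1/k}=1/R,$$

*where $R$ is the unique root in $\big(1,\,1+1/\max_g\chi(G_g)\big)$ of*

$$R\prod_{g=1}^r\big(1-\chi(G_g)(R-1)\big)=1. \tag{4.1}$$

*In particular, the rate does not depend on the order of the groups. Among weight vectors with given $r$ and $\chi$, equal weights uniquely maximize $R$. Moreover,*

$$\log\frac1\chi\le\log R\le\frac{2r}{r+1}\log\frac1\chi, \tag{4.2}$$

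*and equal weights attain the upper bound asymptotically as $\chi\to1$. If $\chi=1$, then $e_{kr}^{1/k}\to1$.*

**Proof:** Let $\chi<1$. The logarithm of the left side of (4.1) is strictly concave in $R$. It vanishes at $R=1$ with derivative $1-\chi>0$, and it tends to $-\infty$ at the right endpoint. Hence the root exists, is unique, and depends continuously on the weights.

Extend $w_s=\chi(G_s)$ periodically to all integers. Define a positive sequence by $E_0=1$ and $E_s=(1-w_s(R-1))E_{s-1}$. By (4.1), $E_{s-r}=RE_s$. Direct subtraction shows that

$$E_s-\sum_{j=0}^{r-1}w_{s-j}E_{s-j-1}$$

does not depend on $s$. It tends to zero, so it vanishes.

For $s\ge r$, the recursion (2.6) reads

$$e_s=\sum_{j=0}^{r-1}D_{G_{s-j}}(e_{s-j-1}).$$

Since $D_G(e)\le\chi(G)e$, induction gives $e_s=O(E_s)$.

Conversely, $e_s>0$ for all $s$, and $e_s\to0$ by (2.7). For every $\epsilon>0$ we have $D_G(e)\ge(1-\epsilon)\chi(G)e$ when $e$ is small. Hence $e_s$ is at least a positive multiple of the sequence $E_s$ built from the weights $(1-\epsilon)w_s$. Letting $\epsilon\to0$ proves the limit formula.

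The inequality $\prod_g(1-w_gz)\ge1-\chi z$, applied at $z=1/\chi-1$, gives $R\ge1/\chi$. By the arithmetic–geometric mean inequality, equal weights uniquely maximize the product in (4.1), and hence the root.

For equal weights, the substitution $R=\omega^r$ turns (4.1) into

$$\frac\chi r(\omega+\omega^2+\dots+\omega^r)=1.$$

The left side is at least $\chi\omega^{(r+1)/2}$, which proves (4.2). Expansion at $\omega=1$ gives the asymptotic equality.

If $\chi=1$, use the lower comparison with total weight $1-\epsilon$, together with (4.2), and let $\epsilon\to0$. ∎

Thus two groups improve the optimal exponent per sweep by at most $4/3$, and no number of groups doubles it. Since $\chi_i\le m_i/n$, a second group of at most three blocks of dimension $o(n)$ has vanishing weight.

For identical blocks, a cyclic schedule is optimal at every stage.

**Theorem 4.2** *Suppose that all $f_i$ are identical and that $r$ divides $m$. Among schedules with $|G_s|\le m/r$ for all $s$, a fixed cycle through $r$ disjoint equal groups minimizes every $e_s$.*

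**Proof:** Here $D_i=D/m$. Let $\bar e_s$ be the sequence of the cycle, with $\bar e_s=\sigma^2$ for $s<0$. It is nonincreasing and satisfies

$$\bar e_s=\frac1r\sum_{j=1}^rD(\bar e_{s-j}). \tag{4.3}$$

For any other schedule, sort the blocks by decreasing $\ell(i,s)$ and divide them into $r$ equal batches. At most $(j-1)m/r$ blocks were visited in the last $j-1$ stages. Every block in batch $j$ therefore has $\ell(i,s)-1\le\max(s-j,-1)$. Induction and monotonicity give $e_s\ge\bar e_s$. ∎

### 4.2 Two examples

In both examples we keep $\rho$ and $\kappa$ fixed and use $r$ equal groups. The recursion then does not depend on $n$.

**Minimum-norm solutions.** Let $f(x)=\frac12\|x\|^2$. Equations (2.2) give

$$\beta=\frac1{\rho-1},\qquad \eta(z)=\frac z\rho,\qquad \sigma^2=\frac{\kappa^2\rho}{\rho-1},\qquad D(e)=\frac e\rho.$$

The total weight is $\chi=n/N$. For $N=2n$, the optimal squared error eventually falls per sweep by the factor $2$ with one group and by about $2.44$ with two groups. As $r\to\infty$, the factor tends to about $3.51$, the root greater than one of $R=e^{(R-1)/2}$.

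**Basis pursuit.** Let $f(x)=\|x\|_1$, with $c$ independent of $A$ as in Assumption 2.1. Then $\eta$ is soft thresholding at $1/\beta$. The second equation of (2.2) becomes $\rho\,\mathbb P(|Z|>1/\beta)=1$ for $Z\sim N(0,\sigma^2)$, and so $\chi=1$.

**Corollary 4.1** *Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density, and put $\gamma=4\rho\,\varphi_\sigma(1/\beta)/(3\sqrt\pi)$. For basis pursuit with a cycle of $r$ equal groups,*

$$\sqrt{e_{kr}}\sim\frac{r+1}{\gamma r}\cdot\frac1k\qquad(k\to\infty).$$

**Proof:** Let $Z,Z'$ be scalar Gaussians as in (2.4). Differentiating the Hermite series gives

$$D'(e)=\rho\,\mathbb P\big(|Z|>1/\beta,\ |Z'|>1/\beta\big).$$

The variables $(Z+Z')/2$ and $Z-Z'$ are independent, and $\mathbb E(Z-Z')_+=\sqrt{e/\pi}$. Counting crossings at the two thresholds, we find as $e\to0$ that

$$\mathbb P\big(|Z|>1/\beta\ge|Z'|\big)=(2+o(1))\,\varphi_\sigma(1/\beta)\sqrt{e/\pi}.$$

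Integration yields $D(e)=e-(\gamma+o(1))e^{3/2}$.

By (4.3) and monotonicity, $e_{s-r}-e_s=O(e_{s-r}^{3/2})$. Hence $e_{s-j}/e_s\to1$ for $j\le r$. Put $Y_s=\sum_{j=0}^{r-1}(r-j)e_{s-j}$. Then

$$Y_s\sim\frac{r(r+1)}2e_s,\qquad Y_s-Y_{s-1}=re_s-\sum_{j=1}^re_{s-j}\sim-r\gamma e_s^{3/2}.$$

The increments of $Y_s^{-1/2}$ therefore converge to $\frac{r\gamma}2\big(\frac{r(r+1)}2\big)^{-3/2}$. Summing them gives $e_s^{-1/2}\sim\gamma s/(r+1)$. ∎

In this model, reaching distance $\epsilon\sqrt n$ takes $\Theta(1/\epsilon)$ sweeps, and Algorithm 1 attains that order.

## 5 Conclusions

Under Assumption 2.1, one scalar recursion gives the best high-dimensional accuracy of block-wise matrix–vector methods for every prescribed schedule. For blocks of dimension $o(n)$, a block-wise ADMM with all subproblems intact comes within a factor $\sqrt2$ of the optimal distance at each fixed stage. Its weighted multiplier update replaces both the proximal terms and the extension step. The same analysis supplies the penalty, and it identifies the weights that a cyclic grouping should balance.

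We have not treated a number of stages growing with $n$, groups selected from the iterates, or exact solves of blocks whose size is proportional to $n$.
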